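# When Does Individual Fairness Imply Statistical Parity? An Exact Answer through Distributional Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Hardt, Pitassi, Reingold and Zemel showed that the largest parity gap permitted by individual fairness is an earthmover distance when outcomes are compared in total variation. They left open a tight characterization for the relative metric $D_\infty$, which is also the metric of differential privacy. We give one by viewing this constraint as a stability property. Let both groups move, with mass shrinking by a factor $e^{-d}$ over a distance $d$. The largest gap is then exactly one minus the largest overlap that the groups can reach. On geodesic spaces this is an explicit unbalanced transport problem. We derive sharp two-sided earthmover bounds, and show that no earthmover formula is accurate within a factor smaller than two. For individuals with many independent attributes, we find the exact exponent at which the gap tends to one. The same argument gives the sample complexity of differentially private simple hypothesis testing, within a factor four, for all error levels up to $1/16$.

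## 1 Introduction

A classifier can be asked to treat similar people alike, or to treat groups alike on average. The first requirement, *individual fairness*, is a Lipschitz condition on the map from individuals to distributions over outcomes. The second, *statistical parity*, compares the outcome distributions of two groups. Dwork et al. [1] introduced the first requirement and asked how much of the second it forces.

The answer depends on how outcome distributions are compared. For total variation, they proved that the worst parity gap is an earthmover distance between the groups. They also considered the stricter metric $D_\infty$, which bounds ratios of probabilities and thus protects rare outcomes. For it they obtained an upper bound and a dual linear program with two coupled flows. Their Open Question 3.1 asks for a tight characterization of when the $D_\infty$-Lipschitz condition implies statistical parity.

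We answer this question using the viewpoint of Taturyan, Laclau and Clémençon [2]. They describe individual fairness as stability under local moves, and group fairness as stability under reweighting. The parity gap is then the slope of a prediction rate that is affine in the group composition. Their two kinds of perturbation act separately. We show that the $D_\infty$ condition is stability under one perturbation that moves and reweights at once, and that this perturbation accounts for all the parity the condition forces.

**Contributions.** We express the $D_\infty$ condition as a stability property (Section 2). We then give an exact formula for the worst parity gap on every metric space, an explicit form on geodesic spaces, and the sharp comparison with earthmover distances (Section 3). For product populations, we obtain exact exponents and non-asymptotic bounds, which also apply to private testing (Section 4). Section 5 gives examples. All proofs are in the Supplementary Material.

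**Related works.** We know of no earlier exact answer for general metrics. The case where all distances are equal is solved in [3], and that of binomial data in [4]. Couplings bound the advantage of private tests from above [5]. Canonne et al. [6] determine the sample complexity of private simple testing up to constant factors, at constant error probability. The largest *ratio* of two rates is described by the multiplicative Kantorovich metric of [7]. Appendix A credits the other ideas we use.

**Notation.** Throughout, $(\mathcal X,d)$ is a metric space, and measures are nonnegative and finitely supported. This covers the finite populations of [1]. We write $\mu(f)=\sum_x\mu(x)f(x)$ and $|\mu|=\mu(1)$. For a cost $c\ge0$, $W_c(S,T)$ is the least expected cost of a coupling of $S$ and $T$. A function $f\ge 0$ is *log-Lipschitz* if $f(x)\le e^{d(x,y)}f(y)$ for all $x,y$.

## 2 Individual fairness as stability under lossy perturbations

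### 2.1 Background and preliminaries

A randomized classifier is $(D_\infty,d)$-Lipschitz if the probability of each outcome is a log-Lipschitz function of the individual. The same then holds for each set of outcomes. To bound the total variation between the outcomes of two groups, it therefore suffices to consider binary decisions.

**Definition 1 (Individual fairness).** The class $\mathcal H$ consists of the functions $h:\mathcal X\to[0,1]$ such that both $h$ and $1-h$ are log-Lipschitz.

**Definition 2 (Bias [1]).** For groups with distributions $S$ and $T$,
$$\operatorname{bias}(S,T)=\sup_{h\in\mathcal H}\{S(h)-T(h)\}.$$

Thus individual fairness implies statistical parity up to $\varepsilon$ exactly when $\operatorname{bias}(S,T)\le\varepsilon$. The results of [1] give $\operatorname{bias}\le W_{\min(d,1)}$. In the language of [2], the bias is the largest slope of the prediction rate $\pi\mapsto \pi S(h)+(1-\pi)T(h)$.

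Let $\Lambda$ be the Laplace distribution function: $\Lambda(v)=e^v/2$ for $v\le0$, and $\Lambda(v)=1-e^{-v}/2$ for $v\ge0$. Both $\log\Lambda$ and $\log(1-\Lambda)$ are 1-Lipschitz. Hence $\Lambda\circ u\in\mathcal H$ for every 1-Lipschitz $u$. This is the thresholded Laplace mechanism [8].

### 2.2 A new class of perturbations

**Definition 3 (Lossy perturbation).** A Markov kernel $K$ with finitely supported rows defines the operator
$$(\mathbf P\mu)(z)=\sum_x\mu(x)K(x,z)\,e^{-d(x,z)}.$$

Each individual is moved, and receives a weight that decays with the distance travelled.

We also use the prediction rate of a two-person population,
$$\Phi_{xy}(h;\pi)=\pi h(x)+(1-\pi)h(y).$$
Since it is affine, it is defined for compositions $\pi$ outside $[0,1]$.

**Proposition 1 (Individual fairness and stability).** For $h:\mathcal X\to[0,1]$, the following are equivalent.

1. $h\in\mathcal H$.
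2. For every measure $\mu$ and lossy perturbation $\mathbf P$, we have $(\mathbf P\mu)(h)\le\mu(h)$ and $(\mathbf P\mu)(1-h)\le\mu(1-h)$.
3. For all $x\ne y$, we have $\Phi_{xy}(h;\pi)\in[0,1]$ for every $\pi\in[-r,1+r]$, where $r=1/(e^{d(x,y)}-1)$.

An affine function with values in $[0,1]$ on an interval of length $1+2r$ has slope at most $1/(1+2r)$ in absolute value. Therefore every $h\in\mathcal H$ satisfies
$$|h(x)-h(y)|\le\tau(x,y):=\tanh\big(d(x,y)/2\big).\tag{1}$$

## 3 From stability to a tight characterization

### 3.1 Statistical parity and lossy perturbations

For measures $\mu,\nu$, define
$$\omega(\mu,\nu)=\inf_{h\in\mathcal H}\{\mu(1-h)+\nu(h)\},$$
so that $\operatorname{bias}(S,T)=1-\omega(S,T)$.

**Definition 4 (Meeting plan).** A meeting plan for $(\mu,\nu)$ is a measure $m$ on $\mathcal X^3$ such that
$$\sum_{z,y}m(x,z,y)e^{d(x,z)}\le\mu(x)\quad\forall x,\qquad \sum_{x,z}m(x,z,y)e^{d(y,z)}\le\nu(y)\quad\forall y.$$

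Here $m(x,z,y)$ is the mass that arrives at $z$ from $x$ and is matched with an equal mass arriving from $y$. Our main result answers the question of [1].

**Theorem 1 (Exact characterization).** On every metric space,
$$\omega(\mu,\nu)=\sup_{\mathbf P,\mathbf P'}\sum_z\min\{(\mathbf P\mu)(z),(\mathbf P'\nu)(z)\}=\sup_m|m|.$$
The suprema range over lossy perturbations and meeting plans, and are attained when $\mathcal X$ is finite.

In particular, on a finite population, individual fairness implies statistical parity up to $\varepsilon$ if and only if lossy perturbations of $S$ and $T$ can be made to share mass at least $1-\varepsilon$.

Stability shows that any shared mass is a lower bound on $\omega$. The converse rests on the following lemma, which explains why one move per group is enough.

**Lemma 1 (Sandwich).** Let $f,g$ be log-Lipschitz with $f+g\ge1$. Let $h(x)$ be the point of $[1-f(x),g(x)]$ closest to $1/2$. Then $h\in\mathcal H$.

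The meeting points can be eliminated when $\mathcal X$ is *geodesic*, meaning that any two points are joined by an isometric copy of an interval. Convex subsets of normed spaces are examples.

**Theorem 2 (Geodesic spaces).** If $\mathcal X$ is geodesic, then
$$\operatorname{bias}(S,T)=1-\max_{p,q}\sum_{x,y}\min\Big\{p_{xy},\ q_{xy},\ \sqrt{p_{xy}q_{xy}}\;e^{-d(x,y)/2}\Big\}.$$
The maximum is over nonnegative arrays on $\operatorname{supp}S\times\operatorname{supp}T$ with $\sum_yp_{xy}=S(x)$ and $\sum_xq_{xy}=T(y)$. Moreover, every $h\in\mathcal H$ other than the constants $0$ and $1$ equals $\Lambda\circ u$ for a 1-Lipschitz $u$.

The formula splits the population into two-person subpopulations with compositions $p_{xy}/(p_{xy}+q_{xy})$. An ordinary coupling fixes each composition at $1/2$, whereas here the compositions may vary.

**Remark 1 (Several groups).** Given groups $S_1,\dots,S_k$ and $w\in\mathbb R^k$, put $\mu=\sum_i w_i^+S_i$ and $\nu=\sum_i w_i^-S_i$. Then $\sup_{h\in\mathcal H}\sum_iw_iS_i(h)=|\mu|-\omega(\mu,\nu)$. Theorem 1 thus gives every linear inequality between group rates that individual fairness implies. Conditioning the groups on the label covers equal opportunity and equalized odds.

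### 3.2 Statistical parity and earthmover distances

One might hope that a suitable cost turns the bias into an ordinary earthmover distance. The next result shows how close one can come.

**Theorem 3 (Sharp earthmover bounds).** With $\tau$ as in (1),
$$1-\sqrt{1-W_\tau(S,T)}\ \le\ \operatorname{bias}(S,T)\ \le\ W_\tau(S,T).$$
Both bounds are sharp at every level $v\in(0,1)$:

1. There is a two-point space with $\operatorname{bias}(S,T)=W_\tau(S,T)=v$.
2. For every $\eta>0$, there are a four-point subset of $\mathbb R$ and groups $S,T$ on it with $\operatorname{bias}(S,T)\le v$ and the following property. If a cost $c$ satisfies $\operatorname{bias}\le W_c$ for all pairs of groups on that space, then $W_c(S,T)\ge v(2-v)-\eta$.

In particular, $W_\tau/2\le\operatorname{bias}\le W_\tau$. Letting $v$ and $\eta/v$ tend to zero shows that no choice of costs achieves a universal factor below two, even if the cost may depend on the whole space.

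## 4 Many attributes: reweighting and transport

### 4.1 Problem formulation

Attributes that each say little about group membership can reveal it when combined. Let $\mathcal X$ be finite, and equip $\mathcal X^n$ with the metric $d_n(x,y)=\sum_id(x_i,y_i)$. Let $\mathcal H_n$ be the corresponding class of fair classifiers. The groups are the product distributions $S^n$ and $T^n$, with $S\ne T$.

For $\alpha,\beta\in(0,1)$, let $n^\star(\alpha,\beta)$ be the least $n\ge 1$ for which some $h\in\mathcal H_n$ satisfies
$$S^n(1-h)\le\alpha,\qquad T^n(h)\le\beta.\tag{2}$$

When $d(x,y)=\varepsilon\mathbf 1\{x\ne y\}$, the class $\mathcal H_n$ is exactly the set of $\varepsilon$-differentially private tests on $n$ records. In that case $n^\star$ is the sample complexity of privately testing $S$ against $T$.

**Definition 5 (Perturbation cost).** For $\lambda\in[0,1]$ and $\ell=\min(\lambda,1-\lambda)$, set
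$$C_\lambda(S,T)=\min_{S'\ll S,\ T'\ll T}\Big\{\lambda\,\mathrm{KL}(S'\|S)+(1-\lambda)\,\mathrm{KL}(T'\|T)+\ell\,W_d(S',T')\Big\}.$$

This is the least cost of reweighting both groups and then transporting one onto the other. It is positive for $\lambda\in(0,1)$ and vanishes at the endpoints.

### 4.2 Constructing the classifier

For $\lambda\in(0,1)$, put $\theta=\ell/\lambda$ and $\theta'=\ell/(1-\lambda)$. Both lie in $(0,1]$. Define
$$\Psi_\lambda(u;S,T)=\lambda S(e^{-\theta u})+(1-\lambda)T(e^{\theta'u}).$$

**Lemma 2 (Dual form).** We have $e^{-C_\lambda(S,T)}=\min_u\Psi_\lambda(u;S,T)$, where $u$ ranges over the 1-Lipschitz functions on $\mathcal X$.

This convex program does not depend on $n$. Given a minimizer $u$ and a threshold $t$, we use the classifier
$$h_t(x)=\Lambda\Big(\sum_{i=1}^nu(x_i)-t\Big),\tag{3}$$
which belongs to $\mathcal H_n$.

**Remark 2 (Private tests).** For $d=\varepsilon\mathbf 1\{x\neq y\}$, the constraint says that $u$ takes values in an interval of length $\varepsilon$. Pointwise minimization shows that $u$ can be taken to be $\max(\lambda,1-\lambda)\log(S/T)$, clamped to that interval. So (3) is a noisy clamped likelihood-ratio test of the kind introduced in [6], with scale and window adapted to the error levels.

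### 4.3 Convergence rates

**Theorem 4.** Write $a=\log(1/\alpha)$, $b=\log(1/\beta)$ and $C_\lambda=C_\lambda(S,T)$.

1. *Parity gap.* Let $C=\max_\lambda C_\lambda$. For some $\sigma<\infty$ depending only on $(S,T,d)$, and every $n$,
$$e^{-nC-\sigma\sqrt n}\le1-\operatorname{bias}(S^n,T^n)\le2e^{-nC}.$$

2. *All error levels.* With $\lambda=b/(a+b)$ and $\kappa=ab/(a+b)$,
$$\frac{\kappa-\log2}{C_\lambda}\le n^\star(\alpha,\beta)\le\Big\lceil\frac{2\kappa}{C_\lambda}\Big\rceil.$$
If $\alpha,\beta\le1/16$, the upper bound is at most $4n^\star(\alpha,\beta)$.

3. *Exact constant.* For fixed $(S,T,d)$, as $\alpha,\beta\to0$ at arbitrary relative rates,
$$n^\star(\alpha,\beta)=(1+o(1))\inf_{0<\lambda<1}\frac{\lambda a+(1-\lambda)b}{C_\lambda}.$$

4. *Unknown compositions.* Let $\mathcal S,\mathcal T$ be disjoint compact convex sets of distributions. Require one classifier to satisfy (2) for all $S\in\mathcal S$ and $T\in\mathcal T$. Then item 2 holds with $C_\lambda$ replaced by $\min_{S\in\mathcal S,T\in\mathcal T}C_\lambda(S,T)$.

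Item 1 is the analogue of Chernoff's theorem under individual fairness. Items 2 and 3 extend the characterization of [6], on finite alphabets, to small and unequal error probabilities and to arbitrary metrics. Item 4 applies when each group is a mixture of known subpopulations in unknown proportions.

## 5 Numerical illustrations

**Two individuals.** Let $S$ and $T$ be point masses at distance $\rho$. If $\mathcal X$ contains only these two points, the bias is $\tanh(\rho/2)$. If $\mathcal X$ is geodesic, Theorem 2 gives $1-e^{-\rho/2}$.

| $\rho$ | Bound from [1] | Two-point space | Geodesic space |
|---|---|---|---|
| 0.5 | 0.500 | 0.245 | 0.221 |
| 1 | 1.000 | 0.462 | 0.393 |
| 2 | 1.000 | 0.762 | 0.632 |

Individuals who belong to neither group can therefore reduce the bias, by serving as meeting points. This cannot happen under total variation.

**Binary attributes.** Let $S$ and $T$ be Bernoulli with parameters $p>1/2$ and $q=1-p$, and let $d(0,1)=\varepsilon$. The function $\lambda\mapsto C_\lambda$ is concave and symmetric about $1/2$, so $C=C_{1/2}$. By convexity and symmetry, we may take $u(1)=-u(0)$ in Lemma 2. This gives
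$$e^{-C}=\begin{cases}pe^{-\varepsilon/2}+qe^{\varepsilon/2},&\varepsilon\le\log(p/q),\\ 2\sqrt{pq},&\varepsilon\ge\log(p/q).\end{cases}$$
The second value is the unconstrained Chernoff rate. Individual fairness thus lowers the exponent exactly when $\varepsilon<\log(p/q)$.

## 6 Conclusion and perspectives

The $D_\infty$-Lipschitz condition is stability under lossy perturbations, and the overlap these perturbations can create determines exactly how much statistical parity it implies. The formula yields sharp earthmover bounds, and the same perturbations give exact exponents for product populations. Our results concern finitely supported groups and the pure multiplicative constraint. Exact formulas for its approximate and Rényi variants remain to be found.

## Organization of the Supplementary Material

- Appendix A discusses related ideas and states the classical tools.
- Appendix B proves the results of Sections 2 and 3.
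- Appendix C proves the results of Section 4.

## A Discussions on related works

**Unbalanced transport.** The pairs $(p,q)$ of Theorem 2 are the semi-couplings of [9]. Definition 5 is an entropy-transport problem of the kind studied in [10]. Our contribution is to identify the problems that describe the $D_\infty$ constraint.

**Extension.** The envelopes in the proof of Theorem 1 are multiplicative versions of McShane's construction [11]. Extensions of binary private mechanisms on graphs are studied in [12].

**Testing.** One-sided combinations of relative entropy and total variation govern private bandits [13] and private e-values [14]. Without a Lipschitz constraint, the sample complexity for unequal errors is determined in [15, 16]. The idea of tuning a Chernoff parameter to the error levels comes from that literature.

**Classical tools.** Besides finite linear programming duality, we use three facts.

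- *Kantorovich–Rubinstein duality* [17]. On a finite metric space, $W_d(S,T)=\max_u\{S(u)-T(u)\}$ over 1-Lipschitz $u$.
- *Gibbs' formula.* $\min_{S'\ll S}\{\mathrm{KL}(S'\|S)+S'(v)\}=-\log S(e^{-v})$.
- *The minimax theorem* [18]. For a continuous convex–concave function on a product of convex subsets of Euclidean spaces, one of them compact, infimum and supremum can be exchanged.

## B Proofs for Sections 2 and 3

### B.1 Stability and the sandwich lemma

**Proof of Proposition 1.** If $f$ is log-Lipschitz, then $e^{-d(x,z)}f(z)\le f(x)$. Summing against $\mu(x)K(x,z)$, with $f=h$ and $f=1-h$, gives $1\Rightarrow2$. Point masses and deterministic kernels give the converse.

Since $1+r=re^{d(x,y)}$, we have
$$\Phi_{xy}(h;-r)=r\big(e^{d(x,y)}h(y)-h(x)\big).$$
Also $1-\Phi_{xy}(h;\pi)=\Phi_{xy}(1-h;\pi)$ and $\Phi_{xy}(h;1+r)=\Phi_{yx}(h;-r)$. So $h\in\mathcal H$ exactly when all the endpoint values lie in $[0,1]$. As $\Phi_{xy}$ is affine in $\pi$, this is item 3. ∎

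**Proof of Lemma 1.** We always have $h\le g$ and $1-h\le f$. Moreover, $h=g$ where $h<1/2$, and $1-h=f$ where $h>1/2$. In particular, $0\le h\le1$.

Take $x,y$ with $s=h(x)>t=h(y)$, and write $\rho=d(x,y)$. We must show that $s\le e^\rho t$ and $1-t\le e^\rho(1-s)$.

Suppose that $s+t\le1$. Then $t<1/2$, so $t=g(y)$ and
$$s\le g(x)\le e^\rho g(y)=e^\rho t.$$
This also shows $t>0$. Since $s(1-s)-t(1-t)=(s-t)(1-s-t)\ge0$, we get
$$t(1-t)\le s(1-s)\le e^\rho t(1-s).$$
Dividing by $t$ gives the second inequality.

If $s+t>1$, apply the same argument to $1-h$, exchanging $f$ with $g$ and $x$ with $y$. ∎

### B.2 The exact characterization

**Proof of Theorem 1.** If either measure is zero, all three quantities vanish. Otherwise, let $O$ be the supremum of the overlaps and $M=\sup_m|m|$. We show that $\omega\ge O\ge M\ge\omega$.

*Step 1: $\omega\ge O$.* For $h\in\mathcal H$, Proposition 1 gives
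$$\mu(1-h)+\nu(h)\ge(\mathbf P\mu)(1-h)+(\mathbf P'\nu)(h)\ge\sum_z\min\{(\mathbf P\mu)(z),(\mathbf P'\nu)(z)\}.$$

*Step 2: $O\ge M$.* Let $m$ be a meeting plan. For $x\in\operatorname{supp}\mu$, set
$$K(x,z)=\frac{e^{d(x,z)}}{\mu(x)}\sum_ym(x,z,y).$$
Each row sums to at most one, and we add the missing probability to $K(x,x)$. Then $(\mathbf P\mu)(z)\ge\sum_{x,y}m(x,z,y)$. The same construction for $\nu$ gives the same lower bound on $(\mathbf P'\nu)(z)$. The overlap is therefore at least $|m|$.

*Step 3: $M\ge\omega$.* For a nonempty finite $Z\subseteq\mathcal X$, consider the linear program that minimizes
$$\sum_x\mu(x)\xi_x+\sum_y\nu(y)\zeta_y$$
over $\xi,\zeta\ge0$, subject to
$$\xi_xe^{d(x,z)}+\zeta_ye^{d(y,z)}\ge1\qquad(x\in\operatorname{supp}\mu,\ y\in\operatorname{supp}\nu,\ z\in Z).\tag{4}$$
Its dual maximizes $|m|$ over meeting plans with meeting points in $Z$. So its value is at most $M$.

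Truncating the variables at one preserves (4). Hence the feasible points with coordinates in $[0,1]$ and objective at most $M$ form a nonempty compact set. As $Z$ varies, these sets have the finite intersection property. There is therefore one pair $(\xi,\zeta)$, with objective at most $M$, that satisfies (4) for all $z\in\mathcal X$.

Define
$$f(z)=\min_{x\in\operatorname{supp}\mu}\xi_xe^{d(x,z)},\qquad g(z)=\min_{y\in\operatorname{supp}\nu}\zeta_ye^{d(y,z)}.$$
These functions are log-Lipschitz by the triangle inequality, and $f+g\ge1$ by (4). Lemma 1 gives $h\in\mathcal H$ with $1-h\le f$ and $h\le g$. Since $f(x)\le\xi_x$ and $g(y)\le\zeta_y$, we obtain $\mu(1-h)+\nu(h)\le M$.

When $\mathcal X$ is finite, the sets of kernels and of meeting plans are compact, so the suprema are attained. ∎

**Proof of Theorem 2.** Let $G$ be the maximum in the statement. By Theorem 1, the formula amounts to $G=\sup_m|m|$.

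Given a meeting plan, put
$$m_{xy}=\sum_zm(x,z,y),\quad p_{xy}=\sum_zm(x,z,y)e^{d(x,z)},\quad q_{xy}=\sum_zm(x,z,y)e^{d(y,z)}.$$
Clearly $p_{xy},q_{xy}\ge m_{xy}$. By Cauchy–Schwarz and the triangle inequality, $\sqrt{p_{xy}q_{xy}}\ge e^{d(x,y)/2}m_{xy}$. Increasing entries until the marginal constraints hold with equality cannot decrease the objective. Thus $G\ge|m|$.

Conversely, take admissible arrays $p,q$. For each pair with $p_{xy}q_{xy}>0$, let $\rho=d(x,y)$, and let $s$ be the point of $[0,\rho]$ closest to $\frac12(\rho+\log(p_{xy}/q_{xy}))$. Choose $z$ with $d(x,z)=s$ and $d(z,y)=\rho-s$, and set
$$m(x,z,y)=\min\{p_{xy}e^{-s},\ q_{xy}e^{-(\rho-s)}\}.$$
This defines a meeting plan. The displayed mass equals $p_{xy}$ if $p_{xy}/q_{xy}\le e^{-\rho}$. It equals $q_{xy}$ if $p_{xy}/q_{xy}\ge e^{\rho}$, and $\sqrt{p_{xy}q_{xy}}\,e^{-\rho/2}$ otherwise. Hence $\sup_m|m|\ge G$.

For the last assertion, note that a member of $\mathcal H$ taking the value $0$ or $1$ is constant. For any other member, set $u=\Lambda^{-1}\circ h$. Then $u=\log(2h)$ where $h\le1/2$, and $u=-\log(2(1-h))$ where $h\ge1/2$. So $|u(x)-u(y)|\le d(x,y)$ whenever $h(x)$ and $h(y)$ lie weakly on the same side of $1/2$. In the remaining case, $h$ is continuous by (1), so a geodesic from $x$ to $y$ contains a point $z$ with $h(z)=1/2$. Then
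$$|u(x)-u(y)|\le d(x,z)+d(z,y)=d(x,y).\qquad∎$$

### B.3 Earthmover bounds

**Proof of Theorem 3.** Integrating (1) against a coupling gives the upper bound.

For the lower bound, let $m$ be a meeting plan for $(S,T)$. For each triple, write $p=e^{d(x,z)}$ and $q=e^{d(y,z)}$. The measure
$$\gamma(x,y)=\sum_zm(x,z,y)\min(p,q)$$
has marginals at most $S$ and $T$, so adding mass turns it into a coupling. We also have
$$1-\tau(x,y)=\frac{2}{1+e^{d(x,y)}}\ge\frac2{1+pq},$$
and, since $p,q\ge1$,
$$(p+q)\min(p,q)=\min(p,q)^2+pq\ge1+pq.$$
Using $1-\tau\ge0$ on the added mass, and then Cauchy–Schwarz, we obtain
$$1-W_\tau(S,T)\ge\sum m\,\frac{2\min(p,q)}{1+pq}\ge\sum\frac{2m}{p+q}\ge\frac{2|m|^2}{\sum m\,(p+q)}\ge|m|^2.$$
The last step uses $\sum mp\le1$ and $\sum mq\le1$. By Theorem 1, $1-W_\tau\ge(1-\operatorname{bias})^2$, as claimed.

For sharpness we use one observation. If a set is at distance at least $\rho$ from its complement, the function equal to $e^\rho/(1+e^\rho)$ on the set and $1/(1+e^\rho)$ elsewhere belongs to $\mathcal H$. Its two values differ by $\tanh(\rho/2)$. Choosing $\rho$ with $\tanh(\rho/2)=v$ proves item 1.

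For item 2, keep this $\rho$, take $L\ge2\rho$, and let $\mathcal X=\{0,\rho,L,L+\rho\}$. Define
$$S=\tfrac{1+v}2\,\delta_0+\tfrac{1-v}2\,\delta_L,\qquad T=\tfrac{1-v}2\,\delta_\rho+\tfrac{1+v}2\,\delta_{L+\rho}.$$
With $r=1/(e^\rho-1)$, we have $vr=(1-v)/2$ and $v(1+r)=(1+v)/2$. By Proposition 1, every $h\in\mathcal H$ satisfies
$$S(h)-T(h)=v\big[\Phi_{0,\rho}(h;1+r)-\Phi_{L+\rho,L}(h;1+r)\big]\le v.$$

Now suppose that $\operatorname{bias}\le W_c$ on this space. Applying the observation to point masses gives $c(x,y)\ge v$ for all $x\ne y$, and $c(0,L+\rho)\ge\tanh((L-\rho)/2)$. The supports of $S$ and $T$ are disjoint. Every coupling sends mass at least $S(0)-T(\rho)=v$ from $0$ to $L+\rho$. Therefore
$$W_c(S,T)\ge v\tanh\big((L-\rho)/2\big)+(1-v)v.$$
The right side tends to $v(2-v)$ as $L\to\infty$. ∎

## C Details and proofs for Section 4

### C.1 Dual form and upper bounds

**Proof of Lemma 2.** Insert the Kantorovich–Rubinstein formula into Definition 5. We may require $u$ to vanish at a fixed point, which makes its domain compact. The objective is convex in $(S',T')$ and linear in $u$. By the minimax theorem and Gibbs' formula,
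$$C_\lambda=\max_u\big\{-\lambda\log S(e^{-\theta u})-(1-\lambda)\log T(e^{\theta'u})\big\}.$$
Thus $e^{-C_\lambda}$ is the minimum of $S(e^{-\theta u})^\lambda\,T(e^{\theta'u})^{1-\lambda}$.

Since $\lambda\theta=(1-\lambda)\theta'$, this product is unchanged when a constant is added to $u$. By the weighted arithmetic–geometric mean inequality, it is at most $\Psi_\lambda(u;S,T)$. Equality holds for the constant that makes the two expectations equal. ∎

**Lemma 3 (Achievability).** Let $\mathcal S,\mathcal T$ be compact convex sets of distributions, let $\lambda\in(0,1)$, and put $\underline C_\lambda=\min_{\mathcal S\times\mathcal T}C_\lambda$. If $n\underline C_\lambda\ge\lambda a+(1-\lambda)b$, then one classifier of the form (3) satisfies (2) for all $S\in\mathcal S$ and $T\in\mathcal T$.

**Proof.** By Lemma 2, $e^{-C_\lambda}$ is upper semicontinuous in $(S,T)$, so $\underline C_\lambda$ is attained. The function $\Psi_\lambda$ is convex in $u$ and linear in $(S,T)$. Hence
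$$\inf_u\max_{S,T}\Psi_\lambda(u;S,T)=e^{-\underline C_\lambda}.$$
This infimum is attained too. Indeed, 1-Lipschitz functions on $\mathcal X$ have bounded oscillation, and $\Psi_\lambda$ tends to infinity when all values of $u$ tend to $+\infty$ or to $-\infty$.

Take a minimizer $u$, and put $M_S=\max_{\mathcal S}S(e^{-\theta u})$ and $M_T=\max_{\mathcal T}T(e^{\theta'u})$. Then
$$M_S^\lambda M_T^{1-\lambda}\le\lambda M_S+(1-\lambda)M_T=e^{-\underline C_\lambda}.$$
Because $\theta,\theta'\in(0,1]$, we have $1-\Lambda(v)\le e^{-\theta v}$ and $\Lambda(v)\le e^{\theta'v}$ for all $v$. It follows that
$$S^n(1-h_t)\le e^{\theta t}M_S^n=:\bar\alpha,\qquad T^n(h_t)\le e^{-\theta't}M_T^n=:\bar\beta.$$
For every $t$, we have $\bar\alpha^\lambda\bar\beta^{1-\lambda}\le e^{-n\underline C_\lambda}\le\alpha^\lambda\beta^{1-\lambda}$. Choosing $t$ with $\bar\alpha=\alpha$ gives $\bar\beta\le\beta$. ∎

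### C.2 Product perturbations

Let $\mathcal Q$ be the compact convex set of laws $Q$ of triples $(X,Z,Y)$ in $\operatorname{supp}S\times\mathcal X\times\operatorname{supp}T$. For $Q\in\mathcal Q$, with marginals $Q_X$ and $Q_Y$, define
$$J_S=\log\frac{Q_X(X)}{S(X)}+d(X,Z),\qquad J_T=\log\frac{Q_Y(Y)}{T(Y)}+d(Y,Z).$$
Their means $I_S(Q)$ and $I_T(Q)$ are continuous and convex in $Q$.

By the triangle inequality, $\min_z\{\lambda d(x,z)+(1-\lambda)d(y,z)\}=\ell\,d(x,y)$, with the minimum attained at $x$ or $y$. Therefore
$$C_\lambda=\min_{Q\in\mathcal Q}\{\lambda I_S(Q)+(1-\lambda)I_T(Q)\},\qquad\lambda\in[0,1].\tag{5}$$

Draw $n$ independent triples from $Q$, forming vectors $\mathbf X,\mathbf Z,\mathbf Y$. Let $L_S$ and $L_T$ be the sums of the $n$ copies of $J_S$ and $J_T$. For every log-Lipschitz $\varphi$ on $\mathcal X^n$,
$$\mathbb E\big[\varphi(\mathbf Z)e^{-L_S}\big]\le S^n(\varphi),\qquad \mathbb E\big[\varphi(\mathbf Z)e^{-L_T}\big]\le T^n(\varphi).\tag{6}$$
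This is stability under a lossy perturbation. Indeed, $\varphi(\mathbf Z)e^{-d_n(\mathbf X,\mathbf Z)}\le\varphi(\mathbf X)$, and the remaining factor is the importance weight $S^n(\mathbf X)/Q_X^n(\mathbf X)$.

There is also a constant $K_0$, depending only on $(S,T,d)$, such that for all $Q\in\mathcal Q$,
$$\operatorname{Var}(J_S)\le K_0I_S(Q),\qquad\operatorname{Var}(J_T)\le K_0I_T(Q).\tag{7}$$
To see this, note that $w=Q_X/S$ takes values in a fixed compact interval. The function $w\log^2w/(w\log w-w+1)$ extends continuously to that interval, so it is bounded there by some $K_1$. Summing against $S$ gives
$$\mathbb E\log^2w(X)\le K_1\,\mathrm{KL}(Q_X\|S).$$
Moreover, $\mathbb E\,d(X,Z)^2\le\operatorname{diam}(\mathcal X)\,\mathbb E\,d(X,Z)$. The inequality $(s+t)^2\le2s^2+2t^2$ now gives (7) for $S$. The proof for $T$ is the same.

### C.3 Final rates

**Proof of Theorem 4.**

*Item 1.* By (5), $C_\lambda$ is upper semicontinuous in $\lambda$, so its maximum is attained, necessarily in $(0,1)$. Lemma 3 at a maximizer, with $a=b=nC$, gives the upper bound.

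By (5) and the minimax theorem, some $Q$ satisfies $\max(I_S,I_T)=C$. For this $Q$, set $\sigma=\sqrt{\operatorname{Var}J_S}+\sqrt{\operatorname{Var}J_T}$. Then $\mathbb E\max(L_S,L_T)\le nC+\sigma\sqrt n$. For $h\in\mathcal H_n$, (6) and Jensen's inequality give
$$S^n(1-h)+T^n(h)\ge\mathbb E\,e^{-\max(L_S,L_T)}\ge e^{-nC-\sigma\sqrt n}.$$

*Item 2.* Here $\lambda a=(1-\lambda)b=\kappa$, so Lemma 3 gives the upper bound.

Suppose that $h\in\mathcal H_n$ satisfies (2). Let $Q$ attain (5), and put $\bar h=\mathbb E\,h(\mathbf Z)$. The function $\varphi=h+(1-h)/\alpha$ is log-Lipschitz, and $S^n(\varphi)\le2$. By concavity of the logarithm, $\log\varphi\ge(1-h)a$. Jensen's inequality in (6) therefore gives
$$(1-\bar h)a\le nI_S+\log2.$$
Using $\varphi=1-h+h/\beta$ gives in the same way
$$\bar h\,b\le nI_T+\log2.$$
Adding these with weights $\lambda$ and $1-\lambda$ yields $\kappa\le nC_\lambda+\log2$.

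If $\alpha,\beta\le1/16$, then $\kappa\ge2\log2$, so $4n^\star\ge2\kappa/C_\lambda$. Since $4n^\star$ is an integer, it is at least $\lceil2\kappa/C_\lambda\rceil$.

*Item 3.* Let $N$ be the infimum in the statement. Since $C_\lambda\le W_d(S,T)/2$, we have $N\to\infty$. Lemma 3 gives $n^\star\le N+1$.

Fix $\eta\in(0,1)$, and suppose that some $h\in\mathcal H_n$ satisfies (2) with $n\le(1-\eta)N$. Then, for all $\lambda\in[0,1]$,
$$nC_\lambda\le(1-\eta)\big(\lambda a+(1-\lambda)b\big).$$
By (5) and the minimax theorem, a single $Q$ satisfies both $nI_S\le(1-\eta)a$ and $nI_T\le(1-\eta)b$.

Let $E$ be the event that $L_S\le(1-\eta/2)a$ and $L_T\le(1-\eta/2)b$. By (7) and Chebyshev's inequality,
$$\mathbb P(E)\ge1-\frac{4K_0}{\eta^2}\Big(\frac1a+\frac1b\Big).$$
On the other hand, (2) and (6) give
$$\mathbb E\big[(1-h(\mathbf Z))\mathbf 1_E\big]\le e^{-\eta a/2},\qquad \mathbb E\big[h(\mathbf Z)\mathbf 1_E\big]\le e^{-\eta b/2}.$$
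Hence $\mathbb P(E)\le e^{-\eta a/2}+e^{-\eta b/2}$. The two bounds on $\mathbb P(E)$ are incompatible once $\min(a,b)$ is large. So $n^\star>(1-\eta)N$ for all sufficiently small $\alpha$ and $\beta$.

*Item 4.* The upper bound is Lemma 3. For the lower bound, apply item 2 to a pair $(S,T)$ attaining $\underline C_\lambda$. ∎
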